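# Pairwise Social Priors Can Imitate Every Local Prior on Random Regular Graphs, but Not on Random Bipartite Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social prior speeds up learning by placing a pairwise factor on each link of a graph of features. Chakrabarti and Herbrich bounded the influence between neighbors by $1/(d-1)^2$ for a Gaussian factor at degree $d$, and proposed a two-component mixture as a remedy. We ask how far a change of factors can go when all users share one node factor and all links share one symmetric link factor.

On random $d$-regular graphs with $d\ge3$, finite Gaussian mixtures can approximate, in mean square, any prior generated by a bounded-radius rule from independent seeds. Influence can then approach $4(d-1)/d^2$. Moreover, for every $\varepsilon>0$ there is such a prior under which $\varepsilon n$ examples suffice to learn the widely varying click rates of $n$ users to mean squared error $\varepsilon$.

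Random bipartite $d$-regular graphs look the same locally, yet there no fixed bounded, continuous, positive factor can do either. Once each side's average is removed, the $1/(d-1)^2$ bound holds asymptotically for click rates, on average over links, and $N$ examples reduce the error by at most $28N/n+o(1)$.

**Categories and Subject Descriptors:** I.2.6 [Learning]: Parameter Learning

**Keywords:** Social Prior, Mixture Model, Factor of IID, Lower Bound

## 1. INTRODUCTION

Learning one weight per user is slow, because each training example concerns a single user. A social prior lets friends share evidence. Its designer chooses a factor, attaches it to every friendship, and relies on inference to spread information. The benefit therefore depends on what a single repeated factor can express.

Chakrabarti and Herbrich [4] studied this question for click prediction. In their Gaussian model, SocialPrior, with equal marginal precisions, a neighbor receives at most a $1/(d-1)^2$ share of new precision. They traced this to the Central Limit Theorem and argued that other norms behave similarly. Their MixturePrior reaches order $1/d$, as computed from its approximate message updates. This leaves open what the exact posterior can achieve under the best choice of factors.

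One might expect the answer to depend only on the degree, at least on graphs with few short cycles. We show that it does not. Two families of graphs with the same local structure give opposite answers.

We make three contributions, all for $d$-regular graphs with $d\ge3$.

(1) We prove that one node factor and one link factor $\kappa(w_u-w_v)$, both finite Gaussian mixtures, can approximate any local prior (Theorem 1). The graph needs few short cycles and a least eigenvalue not much below $-2\sqrt{d-1}$. Large random regular graphs qualify.

(2) On these graphs we obtain priors in which friends have correlation near $2\sqrt{d-1}/d$ and strangers are nearly uncorrelated. We also obtain priors that can be learnt from an arbitrarily small number of examples per user (Corollaries 1 and 2).

(3) On random bipartite graphs we prove limits on influence and on learning for all fixed bounded, continuous, positive link factors, with hidden variables allowed (Theorem 2). The constants do not depend on the prior.

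The construction shows what is possible in principle. Its number of mixture components does not depend on $n$, but is far too large for practical use.

Section 2 reviews earlier work, and Section 3 fixes definitions and describes the main obstacle. Section 4 gives the construction and Section 5 applies it. Section 6 proves the lower bound, and Section 7 concludes.

## 2. RELATED WORK

Two lines of work are relevant: (a) pairwise models on random graphs, and (b) simulation by local rules.

**Pairwise Models.** Galanis, Štefankovič and Vigoda [9] showed that, for finite spin systems on random bipartite regular graphs, the second moment of the partition function matches the squared first moment in exponential order. They also related the dominant phases to stable fixed points of message passing, where the threshold $1/(d-1)$ appears. Similar results hold for ferromagnetic models on random regular graphs [10]. Section 6 builds on this method, and its influence bound is a quantitative extension of their analysis to continuous states. The additional ingredient is an entropy inequality that is uniform over models, which yields the bound on learning.

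**Local Rules.** Our local priors are known as block factors of IID. Earlier work asks when a Gibbs measure is a factor of IID [17, 19]; we study the reverse direction. Universal spin models are known when couplings may vary across links [6], and for translation-invariant models on lattices [12]. Our links are identical and have no direction.

We borrow several tools. Our states come from Linial's neighborhood graph [13], and the role of coverings in anonymous networks goes back to Angluin [1]. Godsil et al. [11] used the rigidity of optimal vector colorings to force graph homomorphisms to be locally injective. Lemma 2 is an approximate argument of that kind, using test vectors from the Alon–Boppana bound [18]. Local rules with neighbor correlation approaching $2\sqrt{d-1}/d$ are also known [2, 5]. To our knowledge, the realization of arbitrary local rules by a single symmetric link factor is new.

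## 3. EXPLORATORY ANALYSIS

Let $G$ be a simple $d$-regular graph with $n$ users, $m=dn/2$ links and adjacency matrix $A$. Put
$$D=d-1,\qquad \theta=2\sqrt D,\qquad |w|^2=\frac1n\sum_u w_u^2 .$$
Let $T_r$ be the rooted ball of radius $r$ in the $d$-regular tree. Logarithms are natural, and "with high probability" refers to $n\to\infty$.

**Priors.** A *shared-factor prior* has the form
$$p(dx)\;\propto\;\prod_u\nu(dx_u)\prod_{u\sim v}\kappa(x_u,x_v). \tag{1}$$
The state $x_u$ lies in a Euclidean space and consists of the weight $w_u$ and possibly hidden variables. Here $\nu$ is a probability measure, and $\kappa$ is symmetric, bounded, continuous and strictly positive. Neither depends on $G$ or $n$. On regular graphs this covers the joint densities of SocialPrior, ShadowPrior and MixturePrior, with common parameters and finite, positive variances.

A *local prior* of radius $r\ge1$ gives each user an independent uniform seed $\xi_u$ from a finite set. If the $r$-ball around $u$ induces a tree, then $w_u^*$ is a fixed function $g$ of the seeds in that ball, invariant under rooted isomorphisms. Otherwise $w_u^*=0$.

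**Measures of benefit.** Under a Gaussian prior with equal variances, adding precision $t$ at $u$ adds $t\,\mathrm{Corr}(w_u,w_v)^2+O(t^2)$ at $v$. We therefore take squared correlation as the meaning of *influence* for general priors.

A training example consists of a uniformly random user $u$ and a click, which occurs with probability $\pi_u=f(x_u)$. Examples are independent given $x$, and $x$ is drawn from the prior. Predictions $\hat\pi$ have *error* $\mathbb E|\hat\pi-\pi|^2$.

Consider two optimal learners who know the graph and the prior and see $N$ examples. One is unrestricted. The other must give all users the same prediction, or one prediction per side if $G$ is bipartite. The *gain* is the difference between their errors. It equals the expected variance, across users, of the posterior means of $\pi_u$; in the bipartite case this is averaged over the two sides. For independent weights only observed users' predictions move, so the gain is at most $N/n$.

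**Graphs.** For $0<\delta<1$, call $G$ *$\delta$-good* if

- every eigenvalue of $A$ is at least $-\theta-\delta$, and
- for all but at most $\delta n$ users, the ball of radius $\lceil1/\delta\rceil$ induces a tree.

This implies $n\ge1/\delta$. For fixed $\delta$, a random $d$-regular graph is $\delta$-good with high probability, by Friedman's theorem and standard cycle counts [8, 20]. So are the large non-bipartite Ramanujan graphs of [14].

**The obstacle.** To imitate a local prior, we might let each user store a picture of her neighborhood and require friends' pictures to agree. However, a link factor sees only two users. Each of $u$'s friends can claim to be the *same* neighbor in her picture, and no link detects this. We call this *folding*. A bipartite graph can fold completely, with one picture on each side. We will show that a good graph has almost no room to fold.

## 4. PROPOSED METHOD

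Fix a local prior of radius $r$ and an integer $R\ge r+1$. Let $q$ be the number of vertices of $T_{2R+1}$, and call $1,\dots,q$ *names*.

A *view* is a rooted tree isomorphic to $T_R$ whose vertices are distinct names. Two views are *compatible* if they are the radius-$R$ balls around two adjacent vertices of the $d$-regular tree, under some assignment of distinct names to the union of these balls. The root of each is then a child of the root of the other. We will often use the following fact.

**(∗)** Let $a,a'$ be compatible views, and let a name have depth $\ell\le R-1$ in $a$. Its depth in $a'$ is $\ell-1$ if it lies in the branch of $a$ starting at the root of $a'$, and $\ell+1$ otherwise.

A *state* is a view together with a seed for each name of depth at most $r$. Let $S$ be the finite set of states, and write $g(x)$ for the local rule applied to the seeds of state $x$. Two states are compatible if their views are, and every name with a seed in both has the same seed in both. No state is compatible with itself. Define
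$$P(x)\propto\prod_{u\sim v}K(x_u,x_v),\qquad K(x,y)=1+\beta\,\mathbf 1[x,y\text{ compatible}]. \tag{2}$$
We name this model ViewPrior.

Expanding the product as in [7] introduces a set $F$ of *active* links. The pair $(x,F)$ has weight $\beta^{|F|}$ if all links in $F$ are compatible, and zero otherwise.

### 4.1 Analysis of ViewPrior

Fix $0<\gamma\le1/2$. Set $\beta=(2e|S|)^{2/\gamma}$, and let $G$ be $\delta$-good with $\delta\le\min(\gamma/2,\,1/(R+1))$.

**LEMMA 1.** $P(|F|<(1-\gamma)m)\le e^{-n}$.

PROOF. Name the users greedily so that any two within distance $2R+1$ have different names. Give each user whose $R$-ball is a tree that named ball as her view, with all seeds equal to one fixed value. Give the others arbitrary states.

A link is compatible whenever one endpoint has a tree as its $(R+1)$-ball, so at most $\delta m$ links are incompatible. The total weight is therefore at least $\beta^{(1-\delta)m}$. There are at most $|S|^n2^m\le(2|S|)^m$ pairs $(x,F)$. Hence the probability is at most $(2|S|)^m\beta^{-\gamma m/2}=e^{-m}$. □

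Call a user *sound* if all her links are active and her $d$ friends' views have distinct roots. Those roots are then exactly the $d$ children of her own root.

**LEMMA 2.** *If $|F|\ge(1-\gamma)m$, then at most $109\,d^2(\delta+\gamma+1/R)\,n$ users are unsound.*

PROOF. Define $z_u\in\mathbb R^q$ by giving the value $c(-1/\sqrt D)^{\ell}$ to each name at depth $\ell$ in $u$'s view, and zero to all other names. Taking $c^2=D/(D+Rd)$ makes $z_u$ a unit vector.

Consider an active link $uv$. On each side of the edge joining the two roots, the views share $D^\ell$ names at distance $\ell$ from the nearer root, for $0\le\ell<R$. Hence
$$\langle z_u,z_v\rangle=-\frac{2Rc^2}{\sqrt D}=-\rho_R,\qquad \rho_R:=\frac{R\theta}{D+Rd}\ge\frac\theta d-\frac1R. \tag{3}$$

Let $Z$ be the matrix with rows $z_u$, and let $B=A+(\theta+\delta)I$. Then $0\preceq B\preceq3dI$. Inactive links have inner product at most 1, so
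$$\operatorname{tr}(Z^{\top}BZ)\le n\big(\theta+\delta+d(-\rho_R+2\gamma)\big)\le n(\delta+d/R+2d\gamma).$$
Using $B^2\preceq3dB$, we get
$$\sum_u\Big\|\theta z_u+\sum_{v\sim u}z_v\Big\|^2\le 2\operatorname{tr}(Z^\top B^2Z)+2\delta^2n\le12d^2(\delta+\gamma+1/R)\,n. \tag{4}$$

Now let $u$ have only active links. For each child $j$ of her root, let $k_j$ count the friends whose root is $j$. Take a name $i$ in the branch starting at $j$, with depth between 1 and $R-1$. By (∗),
$$\Big(\theta z_u+\sum_{v\sim u}z_v\Big)(i)=z_u(i)\Big(\theta-k_j\sqrt D-\frac{d-k_j}{\sqrt D}\Big)=z_u(i)\,(1-k_j)\frac{d-2}{\sqrt D}. \tag{5}$$
In each branch, the squares $z_u(i)^2$ of these names sum to $(R-1)/(D+Rd)\ge1/(3d)$.

If $u$ is unsound, then $\sum_j(1-k_j)^2\ge2$. Her term in Eq. 4 is then at least
$$\frac{2(d-2)^2}{3d(d-1)}\ge\frac19 .$$
So there are at most $108d^2(\delta+\gamma+1/R)n$ such users. At most $d\gamma n$ others touch an inactive link. □

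INTUITION. Agreement on links pushes the vectors to the bottom of the graph's spectrum. There they must nearly satisfy the eigenvector equation. That equation involves all $d$ friends at once, so it enforces a condition that no single link can check.

### 4.2 Recovering the seeds

Call a user $t$ *safe* if everyone within distance $r$ of her is sound. Write $i_t$ for the root of her view, and call its seed her *root seed*.

**LEMMA 3.** *Given the views and $F$, the root seeds of safe users are independent and uniform under $P$. Moreover, if the $r$-ball around $u$ is a tree of safe users, then $g(x_u)$ equals the local rule applied to their root seeds.*

PROOF. A *slot* is a pair $(v,i)$ such that name $i$ has depth at most $r$ in $v$'s view. Join slots $(v,i)$ and $(v',i)$ when $vv'\in F$. Given the views and $F$, the seeds are constant on each connected component of slots, and the components have independent uniform values.

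Let $t$ be safe. We claim that a user $v$ at distance $\ell\le r$ from $t$ holds $i_t$ at depth $\ell$. We also claim that her friends hold it at depth $\ell+1$, except for one friend at distance $\ell-1$ when $\ell\ge1$.

For $\ell=0$ this is (∗). For $\ell\ge1$, choose a friend $v'$ at distance $\ell-1$. The claim for $v'$ shows that $v$ holds $i_t$ at depth $\ell$. Since $v$ is sound, (∗) shows that exactly one friend holds it at depth $\ell-1$ and the rest at depth $\ell+1$. That friend is $v'$, which completes the induction.

Thus the component of $(t,i_t)$ is exactly $\{(v,i_t):\operatorname{dist}(v,t)\le r\}$. It contains no other slot of depth zero. This proves the first statement.

For the second, the map $t\mapsto i_t$ sends the $r$-ball around $u$ into $u$'s view, preserving depths and seeds. Let $t'$ be a child of $t$ in this ball. The names $i_t,i_{t'}$ are adjacent in $t$'s view. Every view on the path from $t$ to $u$ contains both names, and compatible views agree on adjacency among shared names. So they are adjacent in $u$'s view. By soundness, distinct children of $t$ have distinct names. The map is therefore an isomorphism onto the part of $u$'s view of depth at most $r$. □

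We need the resulting coupling to survive small changes to the factors.

**LEMMA 4.** *Let $x$ have any law $Q\le e^{\gamma n}P$, and let $b$ be the number of vertices of $T_{2r}$. Then $x$ can be coupled with the local prior $w^*$ so that the expected fraction of users with $g(x_u)\ne w^*_u$ is at most*
$$3\delta+b\big(109d^2(\delta+\gamma+1/R)+\sqrt\gamma\big). \tag{6}$$

PROOF. Draw $F$ given $x$ as under $P$, so that the joint laws still satisfy $Q\le e^{\gamma n}P$. By Lemma 1,
$$Q(|F|<(1-\gamma)m)\le e^{-n/2}\le2\delta .$$

Condition on the views and $F$. By Lemma 3 and the chain rule, the KL divergence of the safe users' root seeds from the uniform law is at most $\gamma n$ on average.

Marton's inequality [15] states that a law with divergence $J$ from a product law on at most $n$ coordinates can be coupled with it at expected Hamming distance at most $\sqrt{nJ/2}$. Apply it, and give unsafe users fresh seeds. This produces independent uniform seeds $\xi$ that differ from the root seeds at no more than $\sqrt\gamma\,n$ safe users in expectation. Generate $w^*$ from $\xi$.

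By Lemma 3, $g(x_u)=w_u^*$ unless the $r$-ball around $u$ is not a tree, or $u$ is within distance $2r$ of an unsound user or of a changed seed. Lemma 2 now gives Eq. 6. □

### 4.3 The CombPrior model

We remove the hidden states by storing them in the low-order digits of the weights. Choose reals $t_x$, for $x\in S$, with $|t_x-g(x)|\le\gamma$. A generic choice makes the differences $t_x-t_y$ distinct over ordered pairs $x\ne y$. Define CombPrior by
$$p(w)\propto\prod_u\nu(w_u)\prod_{u\sim v}\kappa(w_u-w_v),\qquad \nu=\frac1{|S|}\sum_{x\in S}\mathcal N(t_x,\eta^2),$$
$$\kappa(z)=e^{-z^2/(2L^2)}+\beta\sum_{(x,y)\text{ compatible}}e^{-(z-t_x+t_y)^2/(2\sigma^2)} .$$
The link factor is even. It has the form used by MixturePrior, with the narrow component replaced by finitely many shifted copies.

**THEOREM 1.** *For every $d\ge3$, every local prior and every $\varepsilon>0$, there are a CombPrior and a $\delta>0$ with the following property. On every $\delta$-good $d$-regular graph, its weights $w$ can be coupled with the local prior $w^*$ so that $\mathbb E|w-w^*|^2\le\varepsilon$.*

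PROOF. As $L\to\infty$ and $\sigma\to0$, we have $\kappa(t_x-t_y)\to K(x,y)$ for all $x,y\in S$. Fix $L$ and $\sigma$ so that the logarithms differ by at most $\gamma/(2d)$. The total difference over all links is then at most $\gamma n/4$.

Let $x_u$ be the mixture component of $\nu$ used by $u$, and write $w_u=t_{x_u}+\eta\zeta_u$. The derivative $(\log\kappa)'(z)$ is a convex combination of finitely many affine functions of $z$, so it is $O(1+|z|)$. Hence the joint density of $(x,\zeta)$ is proportional to
$$e^{-\|\zeta\|^2/2+E(x,\zeta)}\prod_{u\sim v}\kappa(t_{x_u}-t_{x_v}),\qquad |E(x,\zeta)|\le a(n+\|\zeta\|^2).$$
Here $a$ does not depend on $G$, and $a\to0$ as $\eta\to0$. Choose $\eta\le\gamma$ so that $a\le\gamma/10$.

For standard normal $\zeta$, the mean of $e^{E(x,\zeta)}$ is at least $e^{-2an}$ by Jensen's inequality. It is at most $e^{an}(1-2a)^{-n/2}\le e^{3an}$. The law $Q$ of $x$ therefore satisfies
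$$Q\le e^{\gamma n/2+5an}P\le e^{\gamma n}P,$$
so Lemma 4 applies. In the same way,
$$\mathbb E\big[e^{\|\zeta\|^2/8}\mid x\big]\le e^{3an}(3/4-2a)^{-n/2}\le e^n,$$
which gives $\mathbb E\|\zeta\|^2\le8n$.

The mean squared distance between $w_u$ and $g(x_u)$ is thus at most $18\gamma^2$. That between $g(x_u)$ and $w^*_u$ is at most $4\max g^2$ times Eq. 6. Since $b$ depends only on $d$ and $r$, the theorem follows by taking $R$ large, $\gamma$ small, and then $\delta$ small. □

One can instead keep the node factor $\mathcal N(0,\phi^2)$ of [4], if the link factor may depend on both weights. Take $\eta<\phi$ and multiply $\kappa(w_u-w_v)$ by $h(w_u)h(w_v)$, where $h=(\nu/\mathcal N(0,\phi^2))^{1/d}$. The joint density is unchanged.

## 5. APPLICATIONS

Both applications imitate the same local prior, a version of the construction in [5]. Take seeds $\pm1$ and, where the $r$-ball is a tree, set
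$$w^*_u=c\sum_{\operatorname{dist}(u,t)\le r}D^{-\operatorname{dist}(u,t)/2}\,\xi_t,\qquad c^2=\frac{D}{D+rd}.$$
We name this WavePrior. Suppose the $(r+1)$-ball around $u$ is a tree. The calculation in Eq. 3, without the alternating signs, gives $\operatorname{Var}w^*_u=1$ and $\operatorname{Cov}(w^*_u,w^*_v)=\rho_r$ for $v\sim u$. Weights at distance more than $2r$ are independent.

### 5.1 Influence

**COROLLARY 1.** *For every $d\ge3$ and $\varepsilon>0$ there are a CombPrior and a $\delta>0$ such that, on every $\delta$-good graph, each of the following is at most $\varepsilon$:*

- *the average of $|\operatorname{Var}w_u-1|$ over users;*
- *the average of $|\operatorname{Cov}(w_u,w_v)-\theta/d|$ over links;*
- *the average of $|\operatorname{Cov}(w_u,w_v)|$ over all pairs.*

PROOF. For WavePrior, all three averages are at most $\varepsilon/2$ when $r$ is large and $\delta$ is small. Apply Theorem 1 with accuracy $\varepsilon'$, and put $e_u^2=\mathbb E(w_u-w^*_u)^2$. Each covariance changes by at most $e_u+e_v+e_ue_v$. Each average therefore changes by at most $2\sqrt{\varepsilon'}+\varepsilon'$. □

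Thus almost every link has positive correlation and influence close to $4(d-1)/d^2$. For large $d$, this is about $4d$ times the SocialPrior bound.

The mean covariance cannot be raised further on random regular graphs. If $\lambda_2\ge0$ is the second eigenvalue, then $A\preceq\lambda_2I+d\,\mathbf 1\mathbf 1^\top/n$. So every prior with finite variances, pairwise or not, satisfies
$$\operatorname*{avg}_{u\sim v}\operatorname{Cov}(w_u,w_v)\le\frac{\lambda_2}d\operatorname*{avg}_u\operatorname{Var}w_u+\operatorname*{avg}_{u,v}\operatorname{Cov}(w_u,w_v),$$
and $\lambda_2\le\theta+o(1)$ with high probability [8].

### 5.2 Speed of learning

Let $\pi_u=\Phi(w_u)$, the probit link of [4] with unit scale.

**COROLLARY 2.** *For every $d\ge3$ and $0<\varepsilon<1$ there are a CombPrior and a $\delta>0$ such that, on every $\delta$-good graph, some learner has error at most $\varepsilon$ after $\lceil\varepsilon n\rceil$ examples. Every learner that gives all users the same prediction has error at least $1/12-\varepsilon$.*

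PROOF. Put $\alpha^2=\varepsilon/10$, and let $\omega>0$ be small. Let $W$ be the span of the eigenvectors of $A$ with eigenvalue within $\tau$ of $\theta$. As $\delta\to0$, the spectral distribution of a $\delta$-good graph converges to the Kesten–McKay law, which has no atoms [16]. So we can fix $\tau>0$ such that $\dim W\le\omega n$ for all small $\delta$.

Suppose the $(r+1)$-ball around $u$ is a tree. As in Eq. 5, the coefficient of $\xi_t$ in $(Aw^*-\theta w^*)_u$ vanishes when $1\le\operatorname{dist}(u,t)\le r-1$. The squared coefficients at distances $0$, $r$ and $r+1$ sum to $O_d(c^2)=O_d(1/r)$. The projection $w^\circ$ of $w^*$ onto $W$ therefore satisfies
$$\mathbb E|w^*-w^\circ|^2\le\tau^{-2}\big(O_d(1/r)+O_{d,r}(\delta)\big).$$
By Theorem 1, we can arrange $\mathbb E|w-w^\circ|^2\le\alpha^2$.

Take an $\alpha$-net $\mathcal C$ of $\{v\in W:|v|\le1/\alpha\}$ with at most $(3/\alpha^2)^{\omega n}$ points. Since $\mathbb E|w^\circ|^2\le1$, the vector $w^\circ$ lies outside this ball with probability at most $\alpha^2$. As $\Phi$ is 1-Lipschitz with values in $[0,1]$,
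$$\mathbb E\min_{v\in\mathcal C}|\Phi(v)-\pi|^2\le5\alpha^2=\varepsilon/2 .$$

The learner picks the $v\in\mathcal C$ for which $\Phi(v)$ has the least squared loss on the examples. Given $w$, the expected loss is $|\Phi(v)-\pi|^2$ plus a constant. By Hoeffding's maximal inequality, this choice adds at most $\sqrt{2\log(2\,\#\mathcal C)/N}$ to the error. For $N\ge\varepsilon n$, that is at most $\varepsilon/2$ once $\omega$ and $\delta$ are small.

A common prediction has error at least the expected variance of $\pi_u$ across users. For WavePrior, the Central Limit Theorem shows that $\Phi(w_u^*)$ tends to the uniform law as $r\to\infty$, at users with tree neighborhoods. Distant weights are independent, so the expected variance across users approaches $1/12$ for large $r$ and small $\delta$. The coupling transfers this to $w$. □

The gain is thus nearly $1/12$ after $\varepsilon n$ examples, while independent weights allow a gain of at most about $\varepsilon$. At every degree $d\ge3$, the possible speed-up is unbounded.

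## 6. A LOWER BOUND FOR BIPARTITE GRAPHS

Now let $G$ be a uniformly random bipartite $d$-regular graph with $n'=n/2$ users on each side. With high probability, it has few short cycles, and all eigenvalues other than $\pm d$ have absolute value at most $\theta+o(1)\le0.95\,d$ [3]. It fails to be good only because of the single eigenvalue $-d$.

**THEOREM 2.** *Fix $d\ge3$, a shared-factor prior, and a measurable $f$ with values in $[0,1]$. Let $y_u$ be $f(x_u)$ minus the average of $f$ over $u$'s side. With high probability over $G$:*

*(a) for every $N$, the gain from $N$ examples is at most $28N/n+o(1)$;*

*(b)* $\displaystyle\operatorname*{avg}_{u\sim v}\operatorname{Cov}(y_u,y_v)^2\le\frac{1}{(d-1)^2}\Big(\operatorname*{avg}_u\operatorname{Var}y_u\Big)^2+o(1)$.

*The $o(1)$ terms may depend on $d$, $f$ and the prior.*

### 6.1 Finitely many states

First take a finite state space with positive node weights $\nu$ and positive link weights $K$. Write $P$ for the resulting prior and $Z$ for its normalizing constant. For a law $\mu$ of a pair of states $(X,Y)$, define
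$$\Lambda=\mathbb E\big[d\log K(X,Y)+\log\nu(X)+\log\nu(Y)\big],$$
$$\Psi(\mu)=\Lambda+dH(X,Y)-D\big(H(X)+H(Y)\big),\qquad\Psi^*=\max_\mu\Psi(\mu).$$
For further finite-valued variables $U,V$, define the *deficit*
$$\Delta=\Psi^*-\Lambda-dH(X,Y\mid U,V)+D\big(H(X\mid U)+H(Y\mid V)\big).$$

**LEMMA 5.** $\Delta\ge\max\{I(X,Y;V\mid U),\ I(X,Y;U\mid V)\}\ge0$.

PROOF. Average $\Psi\le\Psi^*$ over the laws of $(X,Y)$ given $U$:
$$\Psi^*\ge\Lambda+dH(X,Y\mid U)-D\big(H(X\mid U)+H(Y\mid U)\big).$$
Since $H(Y\mid V)\ge H(Y\mid U,V)$, it follows that
$$\Delta\ge d\,I(X,Y;V\mid U)-D\,I(Y;V\mid U)\ge I(X,Y;V\mid U).$$
The other bound is symmetric. □

Fix configurations $x^1,\dots,x^k$, and pick a uniformly random link. Let $X_j,Y_j$ be the states of its left and right ends in $x^j$. Let $\Delta_j$ be the deficit of $(X_j,Y_j)$ with $U=(X_i)_{i<j}$ and $V=(Y_i)_{i<j}$. We write $\mathsf E$, $\mathsf{Var}$ and $\mathsf{Cov}$ for moments over this random link.

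**LEMMA 6.** *Suppose $G$ satisfies the eigenvalue bound above. If $h=h(X_j,Y_j)$ takes values in an interval of length 1, then $\mathsf{Var}\,\mathsf E[h\mid U,V]\le20\Delta_j$.*

PROOF. Center $h$, and let $a,b,c$ be its conditional means given $U$, given $V$, and given both. Pinsker's inequality and Lemma 5 give $\mathsf E(c-a)^2\le\Delta_j/2$ and $\mathsf E(c-b)^2\le\Delta_j/2$. So $s=\mathsf Ea^2+\mathsf Eb^2$ is at least $2\mathsf Ec^2-\Delta_j$.

The functions $a$ and $b$ have mean zero and depend on opposite ends of the link, so $\mathsf E(a+b)^2\le1.95\,s$. Since $s=\mathsf E[c(a+b)]$, Cauchy–Schwarz gives $s\le1.95\,\mathsf Ec^2$. Combining the two bounds proves the lemma. □

**LEMMA 7.** *Fix $k$. With high probability, $\log Z=n'\Psi^*+o(n)$, and every law $Q$ of $k$ configurations satisfies*
$$\mathbb E_Q\sum_{j}\Delta_j\le\mathrm{KL}(Q\,\|\,P^{\otimes k})/n'+o(1).$$

PROOF. We follow the moment method of [9]. Generate $G$ by a uniform matching of left and right half-edges. It is simple with probability bounded away from zero [20], so this model suffices.

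By Stirling's formula, the configurations whose empirical link law is a given feasible $\mu$ have expected total weight $\exp(n'\Psi(\mu)+O(\log n))$. Hence $\mathbb EZ=\exp(n'\Psi^*+o(n))$. For $k$-tuples of configurations, the chain rule for entropy turns the corresponding exponent into $n'(k\Psi^*-\sum_j\Delta_j)$. There are polynomially many empirical laws, so
$$\mathbb E_G\Big[Z^k\,\mathbb E_{P^{\otimes k}}\,e^{n'\sum_j\Delta_j}\Big]\le n^{O(1)}e^{kn'\Psi^*}. \tag{7}$$

With $k=2$, Lemma 5 gives $\mathbb EZ^2\le e^{o(n)}(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability $e^{-o(n)}$. Switching two links changes $\log Z$ by $O(1)$. By Azuma's inequality, deviations of order $n$ from its mean are therefore exponentially unlikely. Together with Markov's inequality, this proves the estimate for $\log Z$.

Markov's inequality applied to Eq. 7 now gives $\mathbb E_{P^{\otimes k}}e^{n'\sum_j\Delta_j}\le e^{o(n)}$ with high probability. The claim follows from the general bound $\mathbb E_QT\le\mathrm{KL}(Q\|P')+\log\mathbb E_{P'}e^T$. □

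**LEMMA 8.** *Let $a=a(X_1)$ and $b=b(Y_1)$ have mean zero and absolute value at most 1. Put $v=(\mathsf Ea^2+\mathsf Eb^2)/2$. Then $|\mathsf Eab|\le v/D+4\sqrt{\Delta_1/d}$.*

PROOF. We may assume $\mathsf Eab\ge0$ and that $\chi=\mathsf Eab-v/D$ is positive. For $0<t\le1/2$, introduce a uniform sign $J$ with conditional mean $t(a+b)$ given $(X_1,Y_1)$. Averaging $\Psi\le\Psi^*$ over the laws given $J$ shows that
$$\Delta_1\ge D\big(I(J;X_1)+I(J;Y_1)\big)-d\,I(J;X_1,Y_1).$$

A sign with mean $z$ has divergence from the uniform sign between $z^2/2$ and $z^2/2+z^4/4$. Hence
$$I(J;X_1,Y_1)\le t^2(v+\mathsf Eab)+4t^4 .$$
With $\lambda=d/D$, the inequality $z^2\ge2\lambda az-\lambda^2a^2$ gives
$$I(J;X_1)\ge\frac{t^2}2\,\mathsf E\big(\mathsf E[a+b\mid X_1]\big)^2\ge\frac{t^2}2\big((2\lambda-\lambda^2)\mathsf Ea^2+2\lambda\,\mathsf Eab\big),$$
and likewise for $Y_1$. Substituting yields $\Delta_1\ge dt^2\chi-4dt^4$. Taking $t^2=\chi/8$ gives $\Delta_1\ge d\chi^2/16$. □

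### 6.2 Continuous states

The constants above do not depend on the number of states, so we can discretize.

**LEMMA 9.** *Fix a shared-factor prior, $f$ and $\gamma>0$. There are a finite partition of the state space and a finite-state model $P$ on its cells such that $f$ varies by at most $\gamma$ on each cell and, with high probability, the law of the cell labels under Eq. 1 is at most $e^{\gamma n'}P$.*

PROOF. Scale so that $\kappa\le1$, and take a large closed ball. Choose cells that each lie inside or outside the ball, and on which $f$ varies by at most $\gamma$. Make the inner cells so small that $\log\kappa$ varies by at most $\gamma/(3d)$ on each product of two of them. Discard null cells. Give each cell its $\nu$-mass, and let $K$ be the supremum of $\kappa$ on each product of cells.

Since $K\ge\kappa$, it suffices to prove $Z\le e^{\gamma n'}Z_\kappa$, where $Z_\kappa$ normalizes Eq. 1. We have $Z_\kappa\ge e^{-\gamma n'/3}Z_{\rm in}$, where $Z_{\rm in}$ belongs to the finite model using only inner cells. By Lemma 7, it remains to show that $\Psi^*-\Psi^*_{\rm in}\le\gamma/3$.

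Restricting all states to one fixed ball of positive mass shows that $Z\ge Z_\kappa\ge e^{-Cn'}$. Thus $\Psi^*\ge-C$, with $C$ independent of the large ball and the partition. As $K\le1$,
$$\Psi(\mu)\le-\mathrm{KL}(\mu_X\|\nu)-\mathrm{KL}(\mu_Y\|\nu).$$
At a maximizer, both divergences are therefore at most $C$. Let $J$ indicate that $X$ or $Y$ is an outer cell. Its probability $s$ is at most $2(C+\log2)/\log(1/\nu(\text{outside}))$, which tends to zero as the ball grows.

Conditioning on $J$ lowers $H(X,Y)$ by $H(J)$ and does not raise $H(X)$ or $H(Y)$. So
$$\Psi^*\le(1-s)\Psi^*_{\rm in}+s\Psi^*+dH(J).$$
Hence $\Psi^*-\Psi^*_{\rm in}\le dH(J)/(1-s)$, which is at most $\gamma/3$ for a large enough ball. □

### 6.3 Proof of Theorem 2

Apply Lemma 9, and replace $f$ by a $[0,1]$-valued function that is constant on cells and within $\gamma$ of $f$. Keep the training data unchanged. Every quantity in the theorem moves by $O(\gamma)$. All deficits below refer to cell labels.

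*(a)* The sampled users are independent of $x$, and each click is one bit. The data therefore carry at most $N\log2$ nats about $x$. Given the data, draw $x^1,\dots,x^k$ independently from the posterior. By convexity, their joint law has divergence at most $kN\log2$ from $p^{\otimes k}$. Lemmas 7 and 9 give
$$\frac1k\sum_j\mathbb E\Delta_j\le\frac{N\log2}{n'}+\gamma+o(1). \tag{8}$$

Let $\Gamma$ be the expected variance of the posterior means of $f(x_u)$ across left users. For $j\ge2$, let $s_j$ be the average of $f(X_i)$ over $i<j$. Conditional independence gives
$$\mathbb E\,\mathsf{Cov}(f(X_j),s_j)=\Gamma,\qquad\mathbb E\,\mathsf{Var}\,s_j\le\Gamma+\frac1{j-1}.$$
Since $s_j$ is a function of $U$,
$$\mathsf{Var}\,\mathsf E[f(X_j)\mid U,V]\ge2\,\mathsf{Cov}(f(X_j),s_j)-\mathsf{Var}\,s_j .$$
Lemma 6 therefore yields $20\,\mathbb E\Delta_j\ge\Gamma-1/(j-1)$. Summing over $j$ and using Eq. 8,
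$$\Gamma\le40\log2\cdot\frac Nn+20\gamma+O\Big(\frac{\log k}k\Big)+o(1).$$
The same holds for right users. As $k$ and $\gamma$ are arbitrary and $40\log2<28$, part (a) follows.

*(b)* Draw $x^1,x^2$ independently from the prior, so that $\mathbb E(\Delta_1+\Delta_2)\le2\gamma+o(1)$. Let $h_j$ be the product $y_uy_v$ in sample $j$, on the random link $uv$. For fixed samples, $h_j$ is a function of $(X_j,Y_j)$ with values in $[-1,1]$. Lemma 6 and Cauchy–Schwarz give $|\mathsf{Cov}(h_1,h_2)|\le\sqrt{80\Delta_2}$. Taking expectations,
$$\operatorname*{avg}_{u\sim v}(\mathbb Ey_uy_v)^2\le(\mathbb E\,\mathsf Eh_1)^2+O(\sqrt\gamma)+o(1).$$
By Lemma 8,
$$|\mathbb E\,\mathsf Eh_1|\le\frac1D\operatorname*{avg}_u\mathbb Ey_u^2+O(\sqrt\gamma)+o(1).$$
Part (a) with $N=0$ says that $\operatorname{avg}_u(\mathbb Ey_u)^2=o(1)$. We may therefore replace these moments by covariances and variances. Since $\gamma$ is arbitrary, part (b) follows. □

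In particular, Theorem 1 fails on random bipartite graphs. Choose $r$ with $\rho_r>1/(d-1)$, and suppose shared-factor priors approximated WavePrior arbitrarily well. Clipping their weights to the range of WavePrior and removing side averages preserves the approximation, up to $o(1)$. After rescaling to $[0,1]$, this contradicts part (b).

Part (b) also applies to the joint density of MixturePrior at every fixed finite $L$. On these graphs, its centered click rates obey the inverse-square bound, although its approximate messages predict influence of order $1/d$.

## 7. CONCLUSIONS

The limit on a social prior is not determined by the degree or by the local structure of the graph. On random regular graphs, richer Gaussian mixtures can imitate every local prior. They approach the largest mean covariance that friends can have while strangers stay uncorrelated, and they allow an unbounded speed-up. On random bipartite regular graphs, every fixed bounded, continuous, positive factor obeys the inverse-square bound for centered click rates, and a constant gain requires a constant number of examples per user, uniformly over priors.

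An analysis that sees only the local tree must give the same answer for both families, so it cannot be valid for all factors. Two questions remain: whether the construction extends to irregular degrees, and how few mixture components it needs.
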